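# On the Hybrid Minimum Principle for Interacting Populations with Arbitrarily Distributed Switching Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hybrid Minimum Principle (HMP) is extended from a single hybrid system to a compact, possibly uncountable, population of hybrid systems that share one measurable input and interact through finitely many population averages. Each member makes the same finite number of autonomous and controlled switchings, with jumps, switching costs and changes of dimension. The terminal state is free, the switching manifolds and jump maps do not depend on the averages, and the manifolds are hypersurfaces reached transversally. Nothing is assumed about the probability laws of the autonomous switching times. The principle holds in normal form on an enlarged time axis, on which simultaneous switchings are put in a random order. The averaged Hamiltonian is constant and is minimized over an open set of input values that preserve transversality, and almost every member satisfies its own Hamiltonian boundary condition. An analytic example shows that the random order and a new interaction term in that condition are both needed.

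## I. Introduction

The Hybrid Minimum Principle (HMP) carries the principle of Pontryagin over to systems whose dynamics change at switching instants. General versions are due to Clarke and Vinter [2], Sussmann [3], Garavello and Piccoli [4], and Shaikh and Caines [5]. Pakniyat and Caines [1, Theorem 4.1] state it in normal form, with explicit boundary conditions on the adjoint process and the Hamiltonian, for systems with jumps, switching costs and dimension changes. Later work treats regional dynamics and nonsmooth interfaces [6], [7]. All of these results concern one trajectory with finitely many switching instants. Finiteness is what allows Dmitruk and Kaganovich [8] to reduce the HMP to the classical principle, and the HMP is known to break down on Zeno trajectories [9].

This finiteness is lost as soon as the initial state or a parameter is known only through a probability law. It is also lost when one input drives a large population, such as the thermostatic loads of [10]. Three difficulties then appear.

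1. The switching instants can fill a continuum, so the reduction of [8] is unavailable.
2. Their law can be singular. The value of a measurable input at the switching instant then has no meaning.
3. A positive mass of members can switch at once, and the cost is then in general not differentiable (see [11] for flows through finitely many surfaces). Section VI shows that optimality can force this situation on a whole interval of parameter values.

Minimum principles are available for averaged costs [12], [13] and for mean field dynamics [14], [15], but they do not allow state-triggered switchings. In the hybrid mean field games of [16] the switching times do not depend on the states.

The main result, Theorem 4.1, is an HMP that covers all three situations. It contains the theorem of [1], for switching manifolds of codimension one, as the case of a single member (Corollary 5.1). To our knowledge it is the first HMP for infinitely many systems with a common input and state-triggered switchings, even without interaction. As in [1], the number of switchings of each member is prescribed, arrivals are transversal and the terminal state is free. The interaction enters the vector fields and the running and terminal costs only. A finite population can also be treated by applying [2] or [8] to each possible order of its switchings. We do not claim that the conditions obtained in that way follow from ours.

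The proof uses several known devices. Necessary conditions were derived by smoothing in [17], and in the hybrid setting in [18], [7]. Ekeland's principle [19] is applied to averaged costs in [12]. Time changes that may stop the clock go back to [20], and our enlarged time axis is modelled on the graph completions of [21]. Here the smoothing is done by shifting the switching manifolds at random, and the estimates are made uniform by Gronwall arguments with respect to the law of the switching times.

Sections II and III define the systems and the optimal control problem. Section IV states and proves the principle, Section V gives special cases, and Section VI contains the example.

## II. Hybrid Populations

**Definition 1.** A *hybrid population* on $[0,T]$ consists of:

- a compact metric space $\Omega$ of *members*, with a Borel probability $P$ and expectation $E$;
- a compact set $U$ of input values in a Euclidean space, and initial states $x^{\rm in}(\omega)\in\mathbb R^{n_0}$;
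- for each *location* $j=0,\dots,L$, a vector field $f_j(\omega,x,z,u)\in\mathbb R^{n_j}$ and an output $\psi_j(\omega,x)\in\mathbb R^\nu$, where $x\in\mathbb R^{n_j}$, $z\in\mathbb R^\nu$, $u\in U$;
- jump maps $\xi_j(\omega,\cdot):\mathbb R^{n_{j-1}}\to\mathbb R^{n_j}$ for $j=1,\dots,L$;
- a partition of $\{1,\dots,L\}$ into the *autonomous* switchings $\mathcal A$ and the *controlled* switchings $\mathcal C$, and a scalar function $m_j(\omega,\cdot)$ on $\mathbb R^{n_{j-1}}$ for each $j\in\mathcal A$.

**A0:** These functions, and the costs $l_j,c_j,g$ below, are jointly continuous and have jointly continuous first derivatives in $(x,z)$.

The argument $\omega$ is usually omitted. The symbol $\nabla$ denotes the gradient or Jacobian in $x$.

**Definition 2.** A *process* consists of a Borel input $u:[0,T]\to U$, measurable times $0=\tau_0<\tau_1(\omega)<\dots<\tau_L(\omega)<\tau_{L+1}=T$, and bounded, jointly measurable, absolutely continuous arcs $x_j(\cdot,\omega)$ on $[\tau_j,\tau_{j+1}]$. For $j\in\mathcal C$ the time $\tau_j$ does not depend on $\omega$. For every $\omega$,
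$$\dot x_j=f_j(x_j,z,u)\ \text{ a.e.},\qquad x_0(0)=x^{\rm in},\tag{1}$$
$$x_j(\tau_j)=\xi_j(x_{j-1}(\tau_j)),\qquad m_j(x_{j-1}(\tau_j))=0\ \text{ if } j\in\mathcal A.\tag{2}$$
The *mean field* $z$ is given by
$$z(t)=E\,\psi_{q(t)}\big(x_{q(t)}(t)\big),\qquad q(t)=\#\{1\le j\le L:\tau_j\le t\}.\tag{3}$$

Location-dependent control sets, as in [1], are obtained by taking $U=U_0\times\dots\times U_L$ and letting location $j$ use only the $j$th component.

## III. Hybrid Optimal Control Problems

The cost of a process is
$$J=E\Big[\sum_{j=0}^L\int_{\tau_j}^{\tau_{j+1}}l_j(x_j,z,u)\,dt+\sum_{j=1}^Lc_j(x_{j-1}(\tau_j))+g(x_L(T),z(T))\Big].\tag{4}$$
Fix a process $(u^o,\tau^o,x^o)$ with mean field $z^o$ and cost $J^o$. Fix also a compact set $W\subset[0,T]\times U$, with sections $W(t)$, such that $u^o(t)\in W(t)$ a.e. The main case is $W=[0,T]\times U$. Smaller sets serve when only some input values cross the manifolds transversally.

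Let $Z(t)$ be the set of vectors $E\sum_j\chi_j\psi_j(x^o_j(t))$, where the measurable weights $\chi_j:\Omega\to[0,1]$ sum to one and $\chi_j(\omega)=0$ unless $\tau_j^o(\omega)\le t\le\tau^o_{j+1}(\omega)$. Thus $Z(t)=\{z^o(t)\}$ unless a positive mass switches at $t$. In that case $Z(t)$ also contains the mean fields of the partially switched populations.

**A1:** Each $\tau_j^o$ is continuous on $\Omega$.

**A2:** For all $j\in\mathcal A$ and $\omega\in\Omega$, with $t=\tau_j^o(\omega)$,
$$\nabla m_j(x^o_{j-1}(t))^Tf_{j-1}(x^o_{j-1}(t),z,v)>0\qquad\text{for all } z\in Z(t),\ v\in W(t).\tag{5}$$

**Definition 3.** A process is *$r$-close* if $\operatorname{dist}((t,u(t)),W)\le r$ a.e. and if, for all $j$, $\omega$ and $t\in[\tau_j,\tau_{j+1}]$,
$$|\tau_j-\tau_j^o|\le r,\qquad |x_j(t)-x_j^o(t')|\le r,$$
where $t'$ is the point of $[\tau^o_j,\tau^o_{j+1}]$ nearest to $t$. The fixed process is *locally optimal relative to $W$* if, for some $r>0$, every $r$-close process has $J\ge J^o$.

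*Remark 1 (forced switching).* Suppose that location $j$ has finitely many guard functions $b$, as regular as $m_j$ and including $m_{j+1}$ if $j+1\in\mathcal A$. Suppose that a process is admitted only if its arrivals are transversal and its guards are negative on $(\tau_j,\tau_{j+1})$. Assume that the guards are negative along $x_j^o$ on $[\tau_j^o,\tau_{j+1}^o]$, with two exceptions:

- $m_{j+1}$ vanishes at $\tau^o_{j+1}$;
- for $j\ge1$, a guard $b$ may vanish at $\tau_j^o$ if $b\circ\xi_j\le0$ wherever the jump can occur, and $\nabla b^Tf_j<0$ at $x^o_j(\tau^o_j)$ for all $z\in Z(\tau_j^o)$, $v\in W(\tau_j^o)$.

Then every $r$-close process is admitted when $r$ is small. Indeed, near the exceptional points the guard is strictly monotone in time, by the compactness argument that gives (16) below. Elsewhere it is negative by continuity. Hence optimality under forced switching implies local optimality relative to $W$.

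## IV. The Hybrid Minimum Principle (HMP)

We enlarge the time axis by inserting, at each instant, an interval whose length is the mass that switches autonomously at that instant:
$$S(t)=t+\sum_{j\in\mathcal A}P(\tau_j^o\le t),\qquad \bar t(s)=\min\{t:S(t)\ge s\},\quad 0\le s\le S(T).\tag{6}$$
The map $\bar t$ is nondecreasing and 1-Lipschitz, and $\bar t(s)\le t$ if and only if $s\le S(t)$.

**Definition 4.** A *resolution* of the switchings is a probability space carrying $\omega$, with its given law, and random variables $\sigma_1,\dots,\sigma_L$ such that
$$\bar t(\sigma_j)=\tau_j^o\ \text{ a.s.},\qquad \sum_{j\in\mathcal A}P(\sigma_j\le s)=s-\bar t(s)\ \text{ for all } s.\tag{7}$$
We keep the symbols $P$ and $E$ on this space.

If $S$ is continuous at $\tau_j^o$, then $\sigma_j=S(\tau_j^o)$. In particular $\sigma_j$ is a constant for $j\in\mathcal C$. A resolution therefore adds only a random order among members that switch together.

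Let $H_j(x,z,\lambda,u)=l_j(x,z,u)+\lambda^Tf_j(x,z,u)$. Given a resolution and bounded random arcs $\lambda_j$ on $[\tau_j^o,\tau^o_{j+1}]$, put $\bar q=\bar q(s)=\#\{j:\sigma_j\le s\}$ and
$$\begin{aligned}
\zeta(s)&=E\,\psi_{\bar q}(x^o_{\bar q}),\\
\mathcal H(s,v)&=E\,H_{\bar q}(x^o_{\bar q},\zeta(s),\lambda_{\bar q},v),\\
\Gamma(s,v)&=E\,\partial_zH_{\bar q}(x^o_{\bar q},\zeta(s),\lambda_{\bar q},v),
\end{aligned}\tag{8}$$
with the arcs evaluated at $\bar t(s)$. At $s=S(t)$ these are the ordinary population averages at time $t$. For example, $\zeta(S(t))=z^o(t)$. By (7), $\sigma_j$ has no atoms for $j\in\mathcal A$. Hence the three functions are continuous except at the points $s=\sigma_j$, $j\in\mathcal C$, where they are right-continuous.

**Theorem 4.1.** *Assume A0–A2, and let $(u^o,\tau^o,x^o)$ be locally optimal relative to $W$. Then there exist a resolution, a constant $h$, bounded random absolutely continuous arcs $\lambda_j$, and bounded random variables $p_j\in\mathbb R$ and $v_j\in U$ ($j\in\mathcal A$) with the following properties.*

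*(i) With $\gamma(t)=\Gamma(S(t),u^o(t))$, almost surely*
$$-\dot\lambda_j=\partial_xH_j(x_j^o,z^o,\lambda_j,u^o)+\nabla\psi_j^T\gamma\quad\text{a.e.},\tag{9}$$
$$\lambda_L(T)=\partial_xg+\nabla\psi_L^T\,E\,\partial_zg,\tag{10}$$
$$\lambda_{j-1}(\tau_j^o)=\nabla\xi_j^T\lambda_j(\tau_j^o)+\nabla c_j+p_j\nabla m_j.\tag{11}$$
*The derivatives are evaluated along the optimal process, and the last term of (11) is absent for $j\in\mathcal C$.*

*(ii) With the interior taken relative to $[0,T]\times U$,*
$$\mathcal H(S(t),u^o(t))=h\ \text{ for a.e. } t,\qquad \mathcal H(s,v)\ge h\ \text{ whenever }(\bar t(s),v)\in\operatorname{int}W.\tag{12}$$

*(iii) For $j\in\mathcal A$, almost surely*
$$v_j\in W(\tau_j^o),\qquad \mathcal H(\sigma_j,v_j)=h,\tag{13}$$
$$H_{j-1}(x^o_{j-1},\zeta,\lambda_{j-1},v_j)+\Gamma^T\psi_{j-1}(x^o_{j-1})=H_j(x_j^o,\zeta,\lambda_j,v_j)+\Gamma^T\psi_j(x^o_j).\tag{14}$$
*In (14) the arcs are evaluated at $\tau_j^o$, $\zeta=\zeta(\sigma_j)$ and $\Gamma=\Gamma(\sigma_j,v_j)$.*

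*(iv) Let $N$ be a Lebesgue-null Borel set carrying the singular parts of the laws of the $\tau_j^o$. For $j\in\mathcal A$,*
$$v_j=u^o(\tau_j^o)\quad\text{a.s. on }\{\tau_j^o\notin N\}.\tag{15}$$

When $W=[0,T]\times U$, both $u^o(t)$ and the value $v_j$ seen by a switching member minimize the averaged Hamiltonian over $U$. By A2, equations (11) and (14) can be solved for $p_j$. The Hamiltonian condition at a controlled switching is that $h$ is the same on both sides.

*Proof.* In parts A and B the manifolds are shifted at random by at most $\eta$, and the cost is shown to change by $O(\eta)$. Part C differentiates the cost of the shifted system. Part D gives approximate optimality conditions, and part E passes to the limit. Constants $C$ do not depend on $\eta$, on the inputs or on the random variables.

### A. Paced inputs and shifted manifolds

Only processes near the optimal one will be used. We may therefore cut the data off outside a large ball in $(x,z)$, so that they and their first derivatives are bounded and uniformly continuous. Every arc $x_j$ or $\lambda_j$ is extended to $[0,T]$ by its own differential equation. By A1, $x_j^o$ is continuous in $(t,\omega)$.

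In the definition of $Z(t)$, allow $\chi_j>0$ whenever $\tau_j^o-\delta\le t\le\tau^o_{j+1}+\delta$, and let $Z_\delta(t)$ be the closed $\delta$-neighbourhood of the resulting set. It is convex and contains $z^o(t)$. If $\delta_k\to0$, $t_k\to t$ and $z_k\in Z_{\delta_k}(t_k)$, then every limit point of $z_k$ lies in $Z(t)$, by weak\* compactness of the weights.

By A1, A2 and compactness there are therefore $\delta,\kappa>0$ such that $\tau^o_{j+1}-\tau_j^o>4\delta$ for all $j$ and, for $j\in\mathcal A$,
$$\nabla m_j(x)^Tf_{j-1}(x,z,v)\ge\kappa\tag{16}$$
whenever $|t-\tau_j^o|\le\delta$, $|x-x^o_{j-1}(t)|\le\delta$, $z\in Z_\delta(t)$ and $v\in W(t)$.

A *paced input* is a Borel pair $a=(u,w)$ with $u(t)\in W(t)$ a.e., $w\ge0$ and $\int_0^Tw=T$. Put $a^o=(u^o,1)$ and
$$d(a,a')=\int_0^Te\,dt,\qquad e=\begin{cases}|w-w'|&\text{where }u=u',\\ w+w'&\text{where }u\ne u'.\end{cases}$$
Here $e$ is the total variation distance between the point masses $w$ at $u$ and $w'$ at $u'$. So $d$ is a metric once pairs at distance zero are identified.

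This metric is complete. If $\sum_kd(a_k,a_{k+1})<\infty$, then for a.e. $t$ the numbers $w_k(t)$ converge, and $u_k(t)$ is eventually constant wherever the limit is positive. Fatou's lemma gives convergence in $d$.

Let $\theta_j$, $j\in\mathcal A$, be uniform on $[-1,1]$ and independent of each other and of $\omega$. A *triple* $(a,z,\eta)$ consists of a paced input, a Borel function with $z(t)\in Z_\delta(t)$ for $w\,dt$-a.e. $t$, and a number $\eta\ge0$. It generates arcs and times recursively by
$$\begin{gathered}\dot x_j=w\,f_j(x_j,z,u),\qquad x_0(0)=x^{\rm in},\qquad x_j(\tau_j)=\xi_j(x_{j-1}(\tau_j)),\\
\tau_j=\tau_j^o\ \ (j\in\mathcal C),\qquad \tau_j=\min\{t\ge\tau_j^o-\delta:m_j(x_{j-1}(t))\ge\eta\theta_j\}\ \ (j\in\mathcal A).\end{gathered}\tag{17}$$
By (16), the triple $(a^o,z^o,0)$ generates the optimal process.

For two triples, let $I_j$ be the closed interval between $\tau_j$ and $\tau_j'$, let $\underline\tau_j$ be its left end, and put
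$$D(t)=d(a,a')+|\eta-\eta'|+\int_0^t(w\wedge w')\,|z-z'|.$$

**Lemma 4.2.** *There is $\rho_1>0$ such that the following holds for all triples with $\eta+d(a,a^o)+\int w|z-z^o|\le\rho_1$. The recursion (17) is well defined, $|\tau_j-\tau_j^o|<\delta$, and $m_j(x_{j-1}(\tau_j))=\eta\theta_j$ for $j\in\mathcal A$. Any two such triples satisfy*
$$\int_{I_j}(w+w')\le CD(\underline\tau_j),\qquad |x_j(t)-x_j'(t)|\le CD(t\vee\underline\tau_j).\tag{18}$$
*If $\eta>0$, $j\in\mathcal A$ and $B$ is a Borel set, then*
$$P(\tau_j\in B\mid\omega)\le\frac C\eta\int_Bw.\tag{19}$$

*Proof.* We have
$$|wf_j(x,z,u)-w'f_j(x',z',u')|\le Ce+C(w\wedge w')(|x-x'|+|z-z'|).$$
By Gronwall's inequality, it is enough to prove the second estimate in (18) at $t=\underline\tau_j$. This settles $j=0$. Assume the assertions for $j-1$. If $j\in\mathcal C$, the step is immediate.

Let $j\in\mathcal A$. Comparison with $(a^o,z^o,0)$ gives $|x_{j-1}-x^o_{j-1}|\le C\rho_1\le\delta$. By (16), $m_j(x_{j-1})$ grows at rate at least $\kappa w$ on $[\tau_j^o-\delta,\tau_j^o+\delta]$. It is at most $-\kappa\delta+C\rho_1$ at the left end and at least $\kappa\delta-C\rho_1$ at the right end. For small $\rho_1$ it therefore first reaches $\eta\theta_j$ inside this interval.

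Suppose that $\tau_j\le\tau_j'$. Then
$$\kappa\int_{I_j}w'\le m_j(x'_{j-1}(\tau_j'))-m_j(x'_{j-1}(\tau_j))\le|\eta-\eta'|+C|x_{j-1}(\tau_j)-x'_{j-1}(\tau_j)|\le CD(\tau_j).$$
Also $\int_{I_j}w\le\int_{I_j}w'+d(a,a')$, which proves the first estimate. The arcs $x'_{j-1}$ and $x'_j$ move by at most $C\int_{I_j}w'$ on $I_j$, and $\xi_j$ is Lipschitz. Hence $|x_j(\tau_j)-x'_j(\tau_j)|\le CD(\tau_j)$.

Finally, fix $\omega$ and the $\theta_i$ with $i<j$. The function $F=m_j\circ x_{j-1}$ does not depend on $\theta_j$, and $|\dot F|\le Cw$. If $\tau_j\in B$, then $\eta\theta_j$ lies in $F(B)$, a set of measure at most $C\int_Bw$. This gives (19). $\square$

### B. The mean field

Let $\Psi z$ be the right side of (3) for the arcs generated by $(a,z,\eta)$. The expectation now also runs over $\theta$. Let $\|\cdot\|$ be the norm of $L^1(w\,dt)$, and let $\mathcal X_\rho$ be the closed ball of radius $\rho$ about $a^o$. By (18) we may decrease $\rho_1$ so that $\Psi z(t)\in Z_\delta(t)$ for all $t$.

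**Lemma 4.3.** *There is $\rho\in(0,\rho_1/2]$ such that, for $a\in\mathcal X_\rho$ and $\eta\le\rho$, the map $\Psi$ has a unique fixed point in*
$$\mathcal K=\{z:\ z(t)\in Z_\delta(t)\ \ w\,dt\text{-a.e.},\ \|z-z^o\|\le\rho_1/2\}.$$
*Let $J_\eta(a)$ be the cost (4) of the corresponding arcs, with $wl_j$ in place of $l_j$ and with $z=\Psi z$ everywhere. Then*
$$\sup_t|x_j-x_j'|+\int_{I_j}(w+w')+|J_\eta(a)-J_{\eta'}(a')|\le C\big(d(a,a')+|\eta-\eta'|\big).\tag{20}$$

*Proof.* Take two triples as in Lemma 4.2. Outside $\bigcup_jI_j$ their trajectories are in the same location, so
$$|\Psi z(t)-\Psi'z'(t)|\le CD(t)+C\sum_jP(t\in I_j).$$
Integrating and using the first estimate in (18), we obtain
$$\int_0^t(w\wedge w')|\Psi z-\Psi'z'|\le C\int_{[0,t)}D\,d\pi.\tag{21}$$
Here $\pi$ is the sum of $(w\wedge w')\,dt$ and the laws of $\underline\tau_1,\dots,\underline\tau_L$. Its mass is at most $T+L$.

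Suppose that $|z-z'|\le|\Psi z-\Psi'z'|$ holds $(w\wedge w')\,dt$-a.e. Then $D(t)\le D(0)+C\int_{[0,t)}D\,d\pi$. The interval is open at $t$, and $\pi^{\otimes k}\{t_1<\dots<t_k\}\le(T+L)^k/k!$ even when $\pi$ has atoms. Iteration therefore gives
$$D(T)\le e^{C(T+L)}D(0).\tag{22}$$
Applied to fixed points, (22) proves uniqueness and, together with (18), the estimate (20).

For existence, note that $\mathcal K$ is closed and convex, and that $\Psi$ is continuous on it by (21). The functions $\Psi z$ are uniformly bounded and of uniformly bounded variation. By Helly's theorem they form a relatively compact subset of $L^1(w\,dt)$. Compose $\Psi$ with the radial retraction onto the ball $\|z-z^o\|\le\rho_1/2$. The composition maps $\mathcal K$ into itself, because each $Z_\delta(t)$ is convex.

Schauder's theorem gives $z\in\mathcal K$ with $z-z^o=\alpha(\Psi z-z^o)$, where $0<\alpha\le1$, and $\alpha<1$ only if $\|z-z^o\|=\rho_1/2$. Now (22) applies to $(a,z,\eta)$ and $(a^o,z^o,0)$. It gives $\|z-z^o\|\le D(T)+C\int|w-1|\le C\rho$. Hence $\alpha=1$ when $\rho$ is small. $\square$

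The *real time* of $a$ is $\varphi(t)=\int_0^tw$. It satisfies $|\varphi(t)-t|\le d(a,a^o)$. Let $\varphi^{-1}$ denote the smallest preimage. The map $\varphi$ carries $w\,dt$ to Lebesgue measure, and $\varphi^{-1}(\varphi(t))=t$ for $w\,dt$-a.e. $t$.

Composing $u$ and $x_j$ with $\varphi^{-1}$, and replacing $\tau_j$ by $\varphi(\tau_j)$, therefore removes the factor $w$ from the dynamics and the cost. It preserves (3) outside a countable set of times. For $\eta=0$ the result is a process of cost $J_0(a)$, and by (20) it is $r$-close when $\rho$ is small. Thus $J_0\ge J^o=J_0(a^o)$ on $\mathcal X_\rho$. By (20) there is $C_0>0$ such that
$$J_\eta(a^o)\le\inf_{\mathcal X_\rho}J_\eta+C_0\eta.\tag{23}$$

### C. The increment of the cost

Fix $a\in\mathcal X_\rho$ and $0<\eta\le\rho$. In this part all quantities are written in the real time of $a$, with the same letters. By (19), each autonomous $\tau_j$ has a density bounded by $C/\eta$. In particular $z$, as given by (3), is continuous except at the controlled instants.

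Consider (9)–(11) along the present arcs. Put
$$\mathcal H_a(t,v)=E\,H_{q}(x_{q},z,\lambda_{q},v),\qquad\Gamma_a(t,v)=E\,\partial_zH_{q}(x_{q},z,\lambda_{q},v),$$
where $q=q(t)$ and all functions are evaluated at $t$. We close the system by requiring
$$\gamma(t)=\Gamma_a(t,u(t)),\qquad K_{j-1}(\tau_j)=K_j(\tau_j)\ \text{ a.s. for }j\in\mathcal A,\tag{24}$$
where $K_j=H_j(x_j,z,\lambda_j,u)+\gamma^T\psi_j(x_j)$.

**Lemma 4.4.** *This system has a unique bounded solution $(\gamma,\lambda,p)$. Its bound does not depend on $a$ or $\eta$.*

*Proof.* A bounded Borel function $\gamma$ determines $\lambda_L,p_L,\lambda_{L-1},\dots$ in turn. Indeed, $p_j$ enters the second equation in (24) with coefficient $\nabla m_j^Tf_{j-1}$, which is a.s. at least $\kappa$ by (16) and (19). The result is affine in $\gamma$, and
$$|\lambda_{q(t)}(t)|\le C+C\int_t^T|\gamma|+C\sum_{j\in\mathcal A}\mathbf 1_{\tau_j>t}|\gamma(\tau_j)|.$$
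The same bound holds for differences, without the constant term.

Let $\mathcal T\gamma(t)$ be the resulting value of $\Gamma_a(t,u(t))$, and let $S_a(t)=t+\sum_{j\in\mathcal A}P(\tau_j\le t)$. Taking expectations gives $|\mathcal T0|\le C$ and
$$|\mathcal T\gamma(t)-\mathcal T\gamma'(t)|\le C\int_t^T|\gamma-\gamma'|\,dS_a.$$
The function $S_a$ is continuous and $S_a(T)\le T+L$. So $\mathcal T^k$ has Lipschitz constant at most $(C(T+L))^k/k!$ in the supremum norm. Hence $\mathcal T$ has a unique fixed point, of norm at most $Ce^{C(T+L)}$. The bounds on $\lambda_j$ and $p_j$ follow. $\square$

A *variation* is a pair $(u',k)$ of functions of real time, with $\frac12\le k\le\frac32$, such that $a'=(u'\circ\varphi,(k\circ\varphi)w)$ belongs to $\mathcal X_\rho$. (On $w\,dt$-null sets the input value is left unchanged.) Write $d=d(a,a')$. Then $d=\int e\,dt$, where $e=|k-1|$ on $\{u'=u\}$ and $e=k+1$ elsewhere.

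**Lemma 4.5.** *For fixed $a$ and $\eta$, as $d\to0$,*
$$J_\eta(a')-J_\eta(a)=\int_0^T\big[k\,\mathcal H_a(t,u')-\mathcal H_a(t,u)\big]dt+o(d).\tag{25}$$

*Proof.* Here the remainders may depend on $\eta$. Write $\Delta$ for primed minus unprimed quantities, and $f_j',l_j'$ for values along the primed arcs, so that $\dot x_j'=kf_j'$. By (20), $\Delta x_j$ and $\Delta\tau_j$ are uniformly $O(d)$, and $\Delta\tau_j=0$ for $j\in\mathcal C$. The density bound then gives $\Delta z=O(d)$ uniformly in $t$.

By (9),
$$kl_j'-l_j+\frac{d}{dt}(\lambda_j^T\Delta x_j)=kH_j(u')-H_j(u)+\partial_zH_j(u)^T\Delta z-\gamma^T\nabla\psi_j\Delta x_j+O(d)\,e+o(d),$$
where $H_j(v)=H_j(x_j,z,\lambda_j,v)$. Integrate over $[\tau_j,\tau_{j+1}]$, sum over $j$ and take expectations. The first two terms on the right give the integral in (25). Four further contributions to the increment remain.

*Interaction.* Since $\Delta z$ is not random, the third term gives $\int\gamma^T\Delta z\,dt$. Expanding (3), we find that its sum with the fourth term is
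$$E\sum_j\int_{\tau_j}^{\tau_j'}\gamma^T\big[\psi_{j-1}(x'_{j-1})-\psi_j(x_j')\big]dt+o(d).$$
The integrals are oriented.

*Limits of integration.* The primed running costs are integrated over $[\tau_j',\tau'_{j+1}]$. This adds $E\sum_j\int_{\tau_j}^{\tau_j'}k(l'_{j-1}-l_j')\,dt$.

*End points.* We have $\Delta x_0(0)=0$, and (10) gives $E[\Delta g-\lambda_L(T)^T\Delta x_L(T)]=o(d)$.

*Switchings.* Put $y=x'_{j-1}(\tau_j')-x_{j-1}(\tau_j)$, which is $O(d)$. Then $\Delta c_j=\nabla c_j^Ty+o(d)$ and
$$\Delta x_{j-1}(\tau_j)=y-\int_{\tau_j}^{\tau_j'}kf'_{j-1},\qquad \Delta x_j(\tau_j)=\nabla\xi_j\,y-\int_{\tau_j}^{\tau_j'}kf_j'+o(d).$$
For $j\in\mathcal A$ both arrival points lie on $\{m_j=\eta\theta_j\}$, so $\nabla m_j^Ty=o(d)$. Hence, by (11),
$$\Delta c_j+\big[\lambda_j^T\Delta x_j-\lambda_{j-1}^T\Delta x_{j-1}\big](\tau_j)=\int_{\tau_j}^{\tau_j'}k\big[\lambda_{j-1}(\tau_j)^Tf'_{j-1}-\lambda_j(\tau_j)^Tf_j'\big]dt+o(d).$$

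The three integrands over $[\tau_j,\tau_j']$ add up to $K_{j-1}-K_j+O(e+d)$, and only $j\in\mathcal A$ contributes. The error term is negligible, because
$$E\int_{I_j}e\,dt\le\int_0^Te(t)\,P(|\tau_j-t|\le Cd)\,dt=O(d^2).$$
Since $\tau_j$ has a density, it is a.s. a Lebesgue point of $(u,\gamma)$, and hence of $K_{j-1}-K_j$. By (24) this difference vanishes at $\tau_j$. Dominated convergence gives $E\int_{|t-\tau_j|\le Cd}|K_{j-1}-K_j|\,dt=o(d)$, which proves (25). $\square$

### D. Almost optimal inputs

Ekeland's principle [19] concerns a continuous function $F$, bounded below on a complete metric space. If $F(a^o)\le\inf F+b$ and $\varepsilon>0$, it provides $a$ with $d(a,a^o)\le b/\varepsilon$ and $F(a)\le F(a')+\varepsilon d(a,a')$ for all $a'$.

Fix $\varepsilon>0$, put $R=C_0/\varepsilon$, and take $\eta>0$ with $(R+1)\eta<\rho$. By (23), the principle applied to $J_\eta$ on $\mathcal X_\rho$ gives such an $a$, with $d(a,a^o)\le R\eta<\rho$. We test it against two variations and let their length $\alpha$ tend to zero in (25).

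First let $t\ne t'$ be Lebesgue points of $\mathcal H_a(\cdot,u(\cdot))$ in $(0,T)$. Take $u'=u$ and $k=1+\frac12\mathbf 1_{[t,t+\alpha]}-\frac12\mathbf 1_{[t',t'+\alpha]}$. Then $d=\alpha$, and we obtain $\mathcal H_a(t,u(t))-\mathcal H_a(t',u(t'))\ge-2\varepsilon$. So there is a constant $h_a$, with $|h_a|\le C$, such that
$$|\mathcal H_a(t,u(t))-h_a|\le2\varepsilon\quad\text{a.e.}\tag{26}$$

Next suppose that $v\in W(t')$ for all $t'\in[0,T]$ with $|t'-t|\le2R\eta$. Needle variations with value $v$ and $k=1$ are then allowed at all real times within $R\eta$ of $t$, and they have $d\le2\alpha$. Combining (25), (26) and the continuity of $\mathcal H_a(\cdot,v)$ gives
$$\mathcal H_a(t,v)\ge h_a-4\varepsilon,\tag{27}$$
provided $t$ is not a controlled instant.

Finally put $v_j^a=u(\tau_j)$ for $j\in\mathcal A$. By (19), this value is a.s. the same in real time and in the time of (17). We claim that, for fixed $\varepsilon$,
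$$P\big(\tau_j^o\notin N,\ |v_j^a-u^o(\tau_j^o)|>\varepsilon\big)\to0\qquad\text{as }\eta\to0.\tag{28}$$

To prove this, return to the time of (17), and let $e$ be the integrand of $d(a,a^o)$. By (20), $|\tau_j-\tau_j^o|\le R'\eta$ with $R'=C(R+1)$. For any $v$,
$$w\,\mathbf 1_{|u-v|>\varepsilon}\le e+\mathbf 1_{|u^o-v|>\varepsilon}.$$
By (19), the conditional probability, given $\omega$, of $|v_j^a-u^o(\tau_j^o)|>\varepsilon$ is therefore at most $F_1(\tau_j^o)+F_2(\tau_j^o)$, where
$$F_1(t)=1\wedge\frac C\eta\int_{|t'-t|\le R'\eta}e\,dt',\qquad F_2(t)=\frac C\eta\int_{|t'-t|\le R'\eta}\mathbf 1_{|u^o(t')-u^o(t)|>\varepsilon}\,dt'.$$
Both functions are bounded uniformly in $\eta$. Fubini's theorem gives $\int F_1\le2CRR'\eta$, and $F_2\to0$ at every Lebesgue point of $u^o$. So both tend to zero in Lebesgue measure. The law of $\tau_j^o$ is absolutely continuous outside $N$, and (28) follows.

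### E. Passage to the limit

Take $\varepsilon=1/n$. Choose $\eta_n$ so small that $(R+1)\eta_n<\min(\rho,1/n)$ and the probabilities in (28) are at most $1/n$. Label the resulting objects by $n$ and write them in real time.

*States and inputs.* By (20), $\tau_j^n\to\tau_j^o$ and $x_j^n\to x_j^o$ uniformly. So $z_n(t)\to z^o(t)$ at $t=T$ and outside a countable set. For any continuous function $\tilde u$, a change of variables gives
$$\int|u_n-\tilde u|\le C_{\tilde u}\,d(a_n,a^o)+\int|u^o-\tilde u\circ\varphi_n|.$$
Approximating $u^o$ by $\tilde u$ shows that $u_n\to u^o$ in $L^1$.

*The resolution.* The map $S_n=S_{a_n}$ is an increasing homeomorphism of $[0,T]$ onto $[0,S(T)]$. Its inverse $\bar t_n$ converges uniformly to $\bar t$, because the switching times converge uniformly. Put $\sigma_j^n=S_n(\tau_j^n)$. Then
$$\bar t_n(\sigma_j^n)=\tau_j^n,\qquad\sum_{j\in\mathcal A}P(\sigma_j^n\le s)=s-\bar t_n(s).$$
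For $j\in\mathcal A$, the second identity shows that $\sigma_j^n$ has a density bounded by $1$. For $j\in\mathcal C$, $\sigma_j^n$ is a constant and tends to $S(\tau_j^o)$.

The vectors $Y_n=(\omega,\sigma^n,v^n,p^n)$ take values in a fixed compact metric space. Pass to a subsequence along which:

- $Y_n$ converges in law to some $Y=(\omega,\sigma,v,p)$;
- $\gamma_n\to\gamma$ weak\* in $L^\infty$;
- $h_n\to h$, and $u_n\to u^o$ a.e.

The density bound passes to the limit, and (7) follows.

*The adjoint process.* Let $\lambda_j(t;\omega,p)$ solve (9)–(11) along the optimal process, with the function $\gamma$ just obtained. It is continuous in $(t,\omega,p)$. We claim that $\lambda_j^n-\lambda_j(\cdot\,;\omega,p^n)\to0$ uniformly, outside a null event.

The coefficients of the linear equations converge in $L^1(dt)$, and the boundary data converge, uniformly in $(\omega,\theta)$. Moreover, the functions $\mathbf 1_{[0,t]}\nabla\psi_j(x_j^o(\cdot,\omega))$, indexed by $(t,\omega)$, form a compact subset of $L^1$. Hence $\int_0^t\nabla\psi_j(x_j^o)^T(\gamma_n-\gamma)\to0$ uniformly in $(t,\omega)$. Gronwall's inequality and backward induction on $j$ prove the claim.

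Use these arcs in (8). Let $s_n\to s$, where $s$ is none of the constants $\sigma_j$, $j\in\mathcal C$, and let $\hat v_n\to\hat v$ in $U$. Then
$$z_n(\bar t_n(s_n))\to\zeta(s),\qquad\mathcal H_n(\bar t_n(s_n),\hat v_n)\to\mathcal H(s,\hat v),\qquad\Gamma_n(\bar t_n(s_n),\hat v_n)\to\Gamma(s,\hat v).\tag{29}$$
To see this, note that the location at time $\bar t_n(s_n)$ is $\#\{j:\sigma_j^n\le s_n\}$. By the density bound, replacing $s_n$ by $s$ in this count changes each expectation by $O(|s_n-s|)$. Up to a uniformly small error, each integrand is then a fixed bounded function of $Y_n$. (For the last two limits we use the first.) This function is continuous outside the set where some $\sigma_j$ equals $s$, and that set is null for the law of $Y$. This proves (29). It follows that the convergence is uniform on compact sets avoiding the controlled $\sigma_j$.

For a.e. $t$ we have $S_n(t)\to S(t)$ and $u_n(t)\to u^o(t)$. Thus (24) and (29) give $\gamma_n(t)\to\Gamma(S(t),u^o(t))$. By bounded convergence this identifies $\gamma$, and (i) is proved.

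*The Hamiltonian.* In the same way (26) gives the equality in (12). If $(\bar t(s),v)\in\operatorname{int}W$ and $s$ is not a controlled $\sigma_j$, then (27) applies at $\bar t_n(s)$ for large $n$. So $\mathcal H(s,v)\ge h$ by (29). Right-continuity covers the controlled $\sigma_j$, and (ii) is proved.

*Boundary conditions.* Let $j\in\mathcal A$. Since $\tau_j^n$ has a density, almost surely
$$\operatorname{dist}\big((\tau_j^n,v_j^n),W\big)\le\frac1n,\qquad|\mathcal H_n(\tau_j^n,v_j^n)-h_n|\le\frac2n.$$
Also (24) holds with $\gamma_n(\tau_j^n)=\Gamma_n(\tau_j^n,v_j^n)$. For large $n$, the variables $\sigma_j^n$ stay in a fixed compact set that avoids the controlled $\sigma_i$.

Each of the three relations in (13) and (14) can be written as $F(Y)=0$, where $F$ is bounded and is continuous when $\sigma_j$ is restricted to that set. By the above and (29), $F(Y_n)\to0$ uniformly outside a null event. Hence $E|F(Y)|=\lim E|F(Y_n)|=0$, which is (iii).

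By the choice of $\eta_n$, we have $E\big[\mathbf 1_{\tau_j^o\notin N}|v_j^n-u^o(\tau_j^o)|\big]\to0$. The bounded functions $\mathbf 1_{\tau_j^o\notin N}$ and $u^o(\tau_j^o)$ can be approximated in $L^1(P)$ by uniformly bounded continuous functions of $\omega$. The law of $\omega$ does not depend on $n$, so the expectation passes to the limit. This gives (iv) and completes the proof of Theorem 4.1. $\blacksquare$

## V. Special Cases

Consider first a single system as in [1]. Thus $\Omega$ is one point, there is no mean field, and $U=U_0\times\dots\times U_L$. An *essential left limit value* of a function at $t$ is a value that it approaches arbitrarily closely on sets of positive measure in every left neighbourhood of $t$. Essential right limit values are defined likewise.

The component $u^o_j$ has no effect outside $[\tau_j^o,\tau_{j+1}^o]$. On each side of this interval we set it equal to an essential limit value taken from within the interval at that end. Let $W_\alpha$ be the union of two sets: the support of the image of Lebesgue measure under $t\mapsto(t,u^o(t))$, and $\{t:\min_{1\le j\le L}|t-\tau_j^o|\ge\alpha\}\times U$.

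**Corollary 5.1 (one member).** *Assume A0. Suppose that, for $j\in\mathcal A$, the inequality in (5) holds for every essential left limit value of $u^o_{j-1}$ at $\tau_j^o$. Suppose also that the process is locally optimal relative to every $W_\alpha$, $\alpha>0$. Then there are nonrandom $\lambda_j$, $p_j$ and $h$ satisfying (9)–(11) without the mean field terms, such that*
$$\min_{v\in U}H_j(x_j^o(t),\lambda_j(t),v)=h\qquad\text{for all } j \text{ and all } t\in[\tau_j^o,\tau_{j+1}^o].$$
*The minimum is attained at $u^o(t)$ for a.e. $t$.*

*Proof.* A2 holds for $W_\alpha$, and $W_\alpha(\tau_j^o)$ does not depend on $\alpha$. Solving (11) and (14) for $p_j$, backwards in $j$, gives bounds independent of $\alpha$. Conditions (9)–(12) are affine in $(\lambda,p)$, so they hold for $(E\lambda,Ep)$. Let $\alpha\to0$ along a sequence for which $Ep$ and $h$ converge. This proves the assertions for a.e. $t$. The minimum is continuous in $t$, so it equals $h$ on each closed interval. $\square$

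An optimal process is locally optimal relative to every $W_\alpha$. Under forced switching this holds in the situation of Remark 1, which ensures that perturbed trajectories keep the prescribed sequence of locations, as the needle variations of [1] require. When $u^o$ has one-sided limits, the corollary gives the conclusions of [1, Theorem 4.1], including the continuity of the Hamiltonian.

**Corollary 5.2 (absolutely continuous laws).** *In Theorem 4.1, suppose that each $\tau_j^o$, $j\in\mathcal A$, has a density. Then (14) holds with $\zeta=z^o(\tau_j^o)$, $\Gamma=\gamma(\tau_j^o)$ and $v_j=u^o(\tau_j^o)$. The multipliers $\lambda_j,p_j$ are functions of $\omega$ alone, and the process determines them uniquely.*

*Proof.* Take $N$ to be the set of controlled instants. Since $S$ is continuous, $\sigma_j=S(\tau_j^o)$. The conditions become the system of Lemma 4.4 along the optimal process, and the proof of that lemma applies unchanged. $\square$

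**Corollary 5.3 (continuity of the optimal input).** *In Theorem 4.1, let $W=[0,T]\times U$ with $U$ convex. Let each $f_j$ be affine in $u$ and each $l_j$ strictly convex in $u$. Then $u^o$ has a version that is continuous at every instant at which no positive mass switches.*

*Proof.* The function $\mathcal H(s,\cdot)$ is strictly convex. Its unique minimizer $\hat u(s)$ is continuous away from the controlled $\sigma_j$. By (12), $u^o=\hat u\circ S$ a.e., and $S$ is continuous at the instants in question. $\square$

Data that are continuously differentiable in time are covered by adding a clock to the state, as in [1, Section V] and in the next section.

## VI. Analytic Example

### A. Problem Statement

Let $\Omega=U=[-1,1]$, $T=3$, $L=1$ and $\mathcal A=\{1\}$. Let $P$ be any law with $E\omega=0$ and $V=E\omega^2>0$. Put $G=\frac12E|\omega-\omega'|$, where $\omega'$ is an independent copy of $\omega$. Fix $\beta$ with $0<\beta V\le1$, and let $b(t)=\max(1-t,0)^2$.

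In location 0,
$$\dot x^{(1)}=1,\qquad\dot x^{(2)}=1+\omega\,b(x^{(1)})\,u,\qquad x(0)=0,\qquad m_1=x^{(2)}-2.$$
Location 1 has a scalar state, with $\xi_1=0$ and $f_1=0$. Take $\psi_0=0$ and $\psi_1=1$, so that $z$ is the fraction of members that have switched. The costs are
$$l_0=z+\beta\omega+\tfrac12u^2,\qquad l_1=\tfrac12u^2,\qquad c_1=g=0.$$

With $y=\int bu\,dt\in[-\frac13,\frac13]$, the switching time is $\tau_1=2-\omega y$. Hence A0–A2 hold for $W=[0,T]\times U$. Since $\int z(1-z)\,dt=\frac12E|\tau_1(\omega)-\tau_1(\omega')|$, we have
$$J=G|y|-\beta Vy+\tfrac12\int_0^3u^2dt.$$
By the Cauchy–Schwarz inequality $\int u^2\ge5y^2$, with equality only for $u=5yb$. The unique optimal input is therefore
$$u^o=\mu^ob,\qquad\mu^o=\max(\beta V-G,0).$$

### B. The HMP Formulation

Consider any process that satisfies the conclusions of Theorem 4.1. Equations (9)–(11) give $\lambda_1=0$, $\lambda_0^{(2)}=p_1$, and $\lambda_0^{(1)}=0$ for $t\ge1$. Moreover $\zeta(s)=P(\sigma_1\le s)$ and $\Gamma=1-\zeta$. Thus (14) reads
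$$p_1=1-2\zeta(\sigma_1)-\beta\omega.$$
By (12), the input is the saturation of $\mu b$ to $[-1,1]$, where
$$\mu=-E[\omega p_1]=\beta V-M,\qquad M=E\big[\omega(1-2\zeta(\sigma_1))\big].$$
With an independent copy $(\omega',\sigma_1')$ we can write
$$M=\tfrac12E\big[(\omega-\omega')\operatorname{sign}(\sigma_1'-\sigma_1)\big]\in[-G,G].$$

### C. The HMP Results

If $\mu>0$, members with larger $\omega$ switch earlier, so $M=G$ and $\mu=\beta V-G$. If $\mu<0$, then $M=-G$ and $\mu=\beta V+G>0$, a contradiction. If $\mu=0$, then $\beta V=M\le G$. In every case $\mu=\mu^o$. Thus, for every admissible law $P$, the conditions of Theorem 4.1 hold for the optimal input and for no other.

The example also shows why the theorem takes its form.

1. *Singular laws occur.* If $\beta V>G$, the law of the optimal switching time is an affine image of $P$. It can be, for instance, a Cantor law.

2. *The interaction term is needed.* If $\beta V>G$, deleting the terms containing $\Gamma$ from (14) gives the wrong value $\mu=\beta V-G/2$ along the optimal process.

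3. *The enlarged time axis is needed.* For all $\beta\in(0,G/V]$ the whole population switches at $t=2$. Suppose that $\zeta$ and $\Gamma$ in (14) were replaced by numbers common to all members, such as their limits before or after $t=2$. Then $p_1=\text{const}-\beta\omega$ and $\mu=\beta V\ne0$, so the optimal input would violate the resulting conditions.

4. *The order must be allowed to be random.* Take two members $\omega=\pm1$ of equal mass, so that $V=1$ and $G=\frac12$. A nonrandom order gives $M=\pm\frac12$, whereas $0<\beta<\frac12$ requires $M=\beta$.
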